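# Hidden Slack: The Price of Bandit Feedback in Constrained MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider constrained multi-armed bandits (MABs) with $K$ arms, adversarial losses, and noisy constraints whose means are corrupted by an unknown amount $C$. Stradi et al. (2026) obtained much weaker regret bounds under bandit feedback than under full feedback, and conjectured that a polynomial gap is unavoidable. We prove a polynomial separation and determine its size up to logarithmic factors.

Let $\rho$ be the Slater margin, and let $D\le C$ be the largest violation that the optimal strategy accumulates on a prefix of the rounds. Full feedback on the constraints allows regret $\widetilde O(\sqrt{KT}+D/\rho)$. Under bandit feedback and for small margins, every algorithm with the usual $\widetilde O(\sqrt{KT})$ guarantees for stochastic constraints has regret $\widetilde\Omega(\min\{T,\sqrt{KT}/\rho^2\})$ on some instance with $D=0$. For the regret on the worst interval, the gap is $\sqrt T$ against $T^{2/3}$, even with a constant margin.

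One algorithm, which knows none of $C,D,\rho$, matches these lower bounds along the regret–violation trade-off. In particular, it attains regret $\widetilde O(\sqrt{KT}/\rho^2+D/\rho)$ and positive violation $\widetilde O(\sqrt{KT}+C)$.

## 1 Introduction

In a constrained MAB problem, the learner must control both its regret and its violation of constraints that it does not know in advance. If the constraints are adversarial and the benchmark only has to satisfy them on average, the two cannot both be sublinear (Mannor et al., 2009). If the constraints are i.i.d., both can be $\widetilde O(\sqrt T)$, even with adversarial losses (Bernasconi et al., 2024; Stradi et al., 2025).

Stradi et al. (2026) interpolate between these cases through an unknown corruption level $C$. Their algorithms have positive violation $\widetilde O(\sqrt T+C)$. The regret is $\widetilde O(\sqrt T+C/\rho)$ when the constraints are fully observed, and $\widetilde O(\sqrt T+C\sqrt T/\rho)$ under bandit feedback. Their Conjecture 6.1 predicts that bandit feedback forces regret $\Omega(T^{1/2+\alpha})$ already at $C=\Theta(\sqrt T)$. To our knowledge, no existing lower bound separates the two feedback models by a power of $T$ for these metrics. Appendix A discusses related works.

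> *Does bandit feedback make corrupted constraints harder to learn, and if so, by how much?*

### 1.1 Original Contribution

We describe the answer through the **debt** $D$ of the optimal strategy, which is its largest cumulative violation on a prefix of the rounds. A strategy with $D=0$ never spends slack before earning it.

Suppose that an algorithm must have regret $R_0$ and violation $V_0$ when $C=0$, where $R_0,V_0\ge\sqrt{KT}$. Define

$$
H^{\rm int}:=T\sqrt{\frac K{R_0}},\qquad H:=\min\Big\{\frac{KT}{\rho R_0},\,H^{\rm int}\Big\},\qquad \Phi(z):=\min\Big\{T,\frac{[z-V_0]^+}{\rho}\Big\}. \tag{1}
$$

We use the conventions $0/0=0$ and $z/0=\infty$ for $z>0$. On instances with margin $\rho$ and debt at most $D$, we show that the unavoidable regret beyond $R_0$ is as follows.

| Feedback on the constraints | Regret | Regret on the worst interval |
|---|---|---|
| Full | $\Phi(D)$ | $\Phi(D)$ |
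| Bandit | $\Phi(D+H)$ | $\Phi(D+H^{\rm int})$ |

Each entry is both a lower and an upper bound, up to logarithmic factors in $R_0$, $V_0$, and the argument and value of $\Phi$. The upper bounds come with positive violation $\widetilde O(V_0+C)$.

**Lower bounds.** An arm can earn slack while the learner has good reason not to play it, and spend that slack later. Section 4 shows that slack of order $H$ can be hidden in this way, and that it costs as much as debt. For fixed $K$ and $\rho=T^{-1/4}$, the regret on instances with $D=0$ rises from $\widetilde O(\sqrt T)$ to $\widetilde\Omega(T)$. The bound on ordinary regret persists when the losses are constant and known, and violations are allowed to cancel.

**Upper bounds.** Section 5 matches the lower bounds. The algorithm takes the minimum of an optimistic empirical estimate and a *pessimistic* importance-weighted estimate of each constraint. An exploration bonus pays for the pessimism.

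**Comparison with the state-of-the-art.**

- With $R_0,V_0=\widetilde\Theta(\sqrt{KT})$, we replace the regret term $C\sqrt T/\rho$ of Stradi et al. (2026) by $\sqrt{KT}/\rho^2+D/\rho$, and their violation term $KC$ by $C$.
- Their conjecture does not specify $\rho$. For constant $K$ and $\rho$ it is false, provided that logarithmic factors are allowed in the violation.
- For $\rho=T^{-\alpha}$ with $0<\alpha\le1/2$, the conjectured gap does occur. Every algorithm with $\widetilde O(\sqrt T)$ stochastic guarantees has regret $\Omega(T^{1/2+\alpha})$ on some instance with $C=\widetilde O(\sqrt T)$ and $D=0$. Full feedback gives $\widetilde O(\sqrt T)$ on all such instances.

## 2 Preliminaries

We use the model of Stradi et al. (2026), with $K\ge2$ arms, $m$ constraints and $T$ rounds. Round $t$ proceeds as follows.

1. An adversary, who may use the past, chooses the distributions of a loss vector $\ell_t\in[0,1]^K$ and of constraint vectors $g_{t,i}\in[-1,1]^K$, $i\in[m]$. Their means are $\bar\ell_t$ and $\bar g_{t,i}$.
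2. The learner chooses $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$. Given the past, this draw is independent of the vectors of the round.
3. The learner observes the whole vectors (*full feedback*) or only their entries at $a_t$ (*bandit feedback*).

Let $\mathbb I_t(a)$ be the indicator of $a_t=a$, let $N_t(a):=\sum_{s\le t}\mathbb I_s(a)$, and let $e_a$ be the strategy that always plays $a$. The *corruption* and the *margin* are

$$
C:=\max_{i}\min_{g\in[-1,1]^K}\sum_{t}\|\bar g_{t,i}-g\|_1,\qquad \rho:=\max_a\min_{t,i}\big(-\bar g_{t,i}(a)\big).
$$

We write $g_i^\circ$ for a minimizing vector and $a^\diamond$ for a maximizing arm.

**Assumption 2.1.** $\rho\ge0$.

This is Assumption 5.1 of Stradi et al. (2026), weakened to allow $\rho=0$.

### 2.1 Performance Metrics

Let $x^*$ minimize $\sum_t\bar\ell_t^\top x$ over $x\in\Delta_K$, subject to $\sum_t\bar g_{t,i}^\top x\le0$ for all $i$. For an interval $I\subseteq[T]$, put $R_I:=\sum_{t\in I}(\ell_t(a_t)-\bar\ell_t^\top x^*)$. The *regret*, *interval regret* and *positive violation* are

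$$
R_T:=R_{[T]},\qquad R_T^{\rm int}:=\max_I R_I,\qquad V_T:=\max_i\sum_t[\bar g_{t,i}^\top x_t]^+ .
$$

The *debt* is

$$
D:=\max_i\max_{0\le t\le T}\sum_{s\le t}\bar g_{s,i}^\top x^* .
$$

If there are several optimal strategies, we take one with the smallest debt. We always have $D\le C$, because feasibility of $x^*$ gives

$$
\sum_{s\le t}\bar g_{s,i}^\top x^*\le\sum_{s=1}^T\Big(\mathbb 1\{s\le t\}-\frac tT\Big)(\bar g_{s,i}-g_i^\circ)^\top x^*\le C .
$$

**Definition 2.2.** Let $R_0\ge K$ and $V_0>0$. An algorithm is *$(R_0,V_0)$-consistent at margin $\rho$* if $\mathbb ER_T\le R_0$ and $\mathbb EV_T\le V_0$ on every instance with margin $\rho$ and $C=0$.

Statements in expectation refer to oblivious adversaries. Our lower bounds use $m=1$, hold for every $\rho\in[0,1]$, and allow the algorithm to know $\rho$.

Our upper bounds hold against adaptive adversaries. For a confidence level $\delta\in(0,1)$, they use

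$$
\iota:=\ln(8mKT/\delta),\qquad L:=1+\lfloor\log_2T\rfloor,\qquad \Lambda:=\sqrt{KT\iota}.
$$

There we assume $T\ge4K\iota$, since otherwise all metrics are trivially at most $2\Lambda$.

## 3 Warm-Up: Under Full Feedback Only the Debt Matters

A benchmark in debt relies on slack that has not yet appeared, and no feedback can reveal whether it will. The next result is a quantitative form of the argument of Mannor et al. (2009).

**Proposition 3.1.** *Let $T$ be even and $2V_0\le d\le T/2$. For every algorithm that is $(R_0,V_0)$-consistent at margin $\rho$, even with full feedback, some instance with margin $\rho$ and $D=d$ has*

$$\mathbb ER_T\ge\tfrac18\min\{T,d/\rho\}.$$

Under full feedback there is no other obstacle. The learner can estimate every prefix average of the constraints, so it sees the slack that $x^*$ has earned. This is essentially the analysis of Stradi et al. (2026, Section 4), with $D$ in place of $C$.

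**Proposition 3.2.** *Let $R_0\in[\Lambda,T]$ and $V_0\ge\Lambda$. With full feedback on the constraints and bandit feedback on the losses, there is an algorithm that, with probability at least $1-\delta$, attains*

$$
R_T^{\rm int}\le18LR_0+20L\,\frac{[D-V_0]^+}{\rho},\qquad V_T\le17\iota V_0+5\iota C .
$$

Hence instances with $D=0$ admit regret $\widetilde O(\sqrt{KT})$ for every $C$ and every $\rho\ge0$.

## 4 Lower Bounds With Bandit Feedback: Hiding Slack in an Unplayed Arm

### 4.1 Instances

Fix $\epsilon,\zeta\in(0,1/2]$ and an even $T$. The losses are deterministic, and the constraint entries are independent signs. Arm $1$ is *safe*: its constraint mean is always $-\rho$. All other arms are *risky*. We use three kinds of instances.

- In $\mathsf O$, the safe arm has loss $0$. Every risky arm has loss $\zeta$ and constraint mean $\epsilon$.
- $\mathsf A$ equals $\mathsf O$, except that after round $T/2$ the safe arm has loss $1$ and the risky arms have loss $0$.
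- $\mathsf B_j$ equals $\mathsf A$, except that the risky arm $j$ has constraint mean $-\epsilon$ up to round $T/2$.

All three have margin $\rho$, and the first two have $C=0$. Instance $\mathsf B_j$ has $C=\epsilon T$. Its unique optimal strategy is $e_j$, because the risky arms have the smallest total loss and $e_j$ is the only feasible mixture of them. Arm $j$ spends in the second half exactly what it earned in the first, so $D=0$.

### 4.2 Analysis and Theoretical Guarantees

The regret guarantee on $\mathsf O$ limits some arm $j$ to about $R_0/(K\zeta)$ pulls in the first half. Slack $c=\epsilon T$ of order $T\sqrt{K\zeta/R_0}$ therefore goes unnoticed. The violation guarantee on $\mathsf A$ then forces the learner to mix in the safe arm during the second half. On $\mathsf B_j$, this caution costs about $\min\{T,c/\rho\}$.

For interval regret we can take $\zeta$ constant, which gives $c\approx H^{\rm int}$. For ordinary regret, the learner's early gain of order $\zeta T$ must stay below its later loss, which gives $c\approx H$.

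**Theorem 4.1.** *Let $T$ be even. Consider an algorithm that has bandit feedback on the constraint, may have full feedback on the losses, and is $(R_0,V_0)$-consistent at margin $\rho$.*

*(i) For every $c\in[8V_0,H/512]$, some instance with margin $\rho$, $D=0$ and $C=c$ has*

$$\mathbb ER_T\ge\tfrac1{16}\min\{T,c/\rho\}.$$

*(ii) For every $c\in[8V_0,H^{\rm int}/12]$, some instance with margin $\rho$, $D=0$ and $C=c$ has*

$$\mathbb ER^{\rm int}_T\ge\tfrac1{8}\min\{T,c/\rho\}.$$

Take the largest $c$ in (i) and combine it with Proposition 3.1. Since $\Phi$ is nondecreasing, the worst-case regret over instances with debt at most $D\le T$ is at least $\frac1{16}\Phi((D+H)/8192)$. Part (ii) gives the same bound for interval regret, with $H^{\rm int}$ in place of $H$.

By (1), $\min\{T,H/\rho\}=\min\{T,KT/(\rho^2R_0)\}$. Guarantees $R_0,V_0=\widetilde O(\sqrt{KT})$ therefore force regret $\widetilde\Omega(\min\{T,\sqrt{KT}/\rho^2\})$, once $1/\rho$ and $T/K$ exceed suitable polylogarithmic factors.

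### 4.3 Extension to Constant and Known Losses

The change of losses in $\mathsf A$ only serves to make the learner care about an arm that it has ignored. A small corruption of the leading arm has the same effect.

**Theorem 4.2.** *Let $K\ge3$, $R_0\ge K$, $V_0>0$, $\kappa\ge1$ and $T\ge9\kappa$. Consider instances with margin $\rho$ whose loss vector is constant and given to the learner in advance. Suppose that, on these instances, a bandit algorithm satisfies*

$$
\mathbb E\Big[\Big[\sum_t\bar g_t^\top x_t\Big]^+\Big]\le V_0+\kappa C,
$$

*and satisfies $\mathbb ER_T\le R_0$ whenever $C=0$. Then, for every $c\in[8V_0,H/(600\kappa)^2]$, one such instance with $D=0$ and $C\le 5c/4$ has $\mathbb ER_T\ge\frac19\min\{T,c/\rho\}$.*

For polylogarithmic $\kappa$, the separation thus needs neither adversarial losses nor the ban on cancellations.

## 5 Learning With Bandit Feedback by Paying for Pessimism

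### 5.1 Algorithm

Let $n_t(a):=\max\{1,N_t(a)\}$. The algorithm keeps an empirical mean with its confidence width,

$$
\widehat g_{t,i}(a):=\frac1{n_t(a)}\sum_{s\le t}\mathbb I_s(a)g_{s,i}(a),\qquad \xi_t(a):=\sqrt{\frac{2\iota}{n_t(a)}}+\frac{V_0}{Kn_t(a)} .
$$

It also keeps an importance-weighted sum with its confidence width,

$$
S_{t,i}(a):=\sum_{s\le t}\frac{\mathbb I_s(a)g_{s,i}(a)}{x_s(a)},\qquad Q_t(a):=\sum_{s\le t}\frac1{x_s(a)},\qquad h_t(a):=2\sqrt{\iota Q_t(a)}+\Lambda .
$$

Its constraint estimate is

$$
\underline g_{t,i}(a):=\min\Big\{\widehat g_{t,i}(a)-\xi_t(a),\ \frac{S_{t,i}(a)+h_t(a)}{t}\Big\}. \tag{2}
$$

**Algorithm 1** (`MinEst-OMD`)

*Input:* $\delta\in(0,1)$, $R_0\in[\Lambda,T]$, $V_0\ge\Lambda$.

Set $\gamma:=\Lambda/(KT)$ and $\beta:=R_0/(KT)$, and let $y_1$ be uniform. For $t=1,\dots,T$:

1. Set $w_t:=(1-\frac1T)y_t+\frac1{KT}\mathbf 1$ and $x_t:=(1-K\gamma)w_t+\gamma\mathbf 1$.
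2. Play $a_t\sim x_t$, observe the bandit feedback, and compute (2).
3. Set $\mathcal X_t:=\{x\in\Delta_K:\underline g_{t,i}^\top x\le3V_0/t\ \ \forall i\}$. If this set is empty, use $\Delta_K$.
4. Set $\widehat\ell_t(a):=\mathbb I_t(a)\ell_t(a)/x_t(a)$ and $\widetilde\ell_t(a):=\widehat\ell_t(a)-2\beta/x_t(a)$.
5. Set $y_{t+1}:=\arg\min_{y\in\mathcal X_t}\ \gamma\,\widetilde\ell_t^\top y+\mathrm{KL}(y\|w_t)$.

As in the full-feedback algorithm of Stradi et al. (2026), this is mirror descent with fixed share on moving sets. The main changes are the estimate (2) and the bonus in Step 4.

### 5.2 Analysis and Theoretical Guarantees

The plus sign in (2) is deliberate. The second entry is an *upper* confidence bound on the prefix average, so it is at least $g_i^\circ(a)-C/t$, however rarely $a$ was played. Taking the minimum is therefore harmless for the violation.

The same entry limits how badly corruption of the sampled rounds can misrepresent $x^*$. With $Q:=\sum_ax^*(a)Q_T(a)$, the sets $\mathcal X_t$ exclude $x^*$ by $\widetilde O((D+\sqrt Q)/t)$, which costs regret $\widetilde O((D+\sqrt Q)/\rho)$. The bonus contributes $-\beta Q$. The maximum of $\sqrt Q/\rho-\beta Q$ has order $KT/(\rho^2R_0)$, which is the quantity in the lower bound.

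**Theorem 5.1.** *With probability at least $1-\delta$, Algorithm 1 attains*

$$
R_T\le18LR_0+20L\,\frac{[D+80L\iota H-V_0]^+}{\rho},
$$

$$
R^{\rm int}_T\le18LR_0+20L\,\frac{[D+80L\iota H^{\rm int}-V_0]^+}{\rho},
$$

*and also $R_T^{\rm int}\le18R_0$ whenever $C\le V_0/K$.*

**Theorem 5.2.** *On the same event, $V_T\le17\iota V_0+5\iota C$.*

With $\delta=1/T$, the algorithm is $(18R_0+1,\,17\iota V_0+1)$-consistent at every margin. It thus matches the lower bounds for all $\rho$ and $D$ simultaneously. In terms of exponents, the trade-off is exact.

**Corollary 5.3.** *Fix $K\ge2$, $m=1$, $s\ge0$ and $r,v\in[1/2,1)$. Consider the instances with $D=0$ and $\rho=T^{-s}$, and require $\mathbb EV_T=\widetilde O(T^v+C)$ on all of them.*

*(a) Under full feedback, $\mathbb ER_T^{\rm int}=\widetilde O(T^r)$ is always attainable.*

*(b) Under bandit feedback, $\mathbb ER_T=\widetilde O(T^r)$ is attainable if and only if $r+v\ge1+s$ or $r+2v\ge2$.*

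*(c) Under bandit feedback, $\mathbb ER^{\rm int}_T=\widetilde O(T^r)$ is attainable if and only if $3r\ge2+2s$ or $r+2v\ge2$.*

For $s=0$ and $v=1/2$, part (c) gives the optimal exponent $r=2/3$.

## 6 Open Problem: Hidden Slack Without a Safe Arm

Our bandit upper bounds need one arm that is feasible at every round. If only a mixed strategy has this property, the estimate (2) may exclude that strategy too. We do not know whether the table in Section 1.1 remains valid in that case, with violation $\widetilde O(V_0+C)$.

Our tightness statements concern the worst case over $C$, for given $D$ and $\rho$. We do not claim that Algorithm 1 matches Theorem 4.1 at each intermediate value of $c$, and we have not optimized logarithmic factors.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
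- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS, 2024.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). NeurIPS, 2012.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
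- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. ICML, 2019.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.
- A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372, 2024.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. ICML, 2025.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
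- Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A Related Works

**Non-stationary constraints.** The closest work is Stradi et al. (2026). We take from it the model and the device of mixing $x^*$ with a safe strategy on dyadic blocks. That device builds on regret minimization over moving sets (Bernasconi et al., 2024) and on fixed share (Cesa-Bianchi et al., 2012). Stradi et al. (2024) obtain bounds that are additive in a corruption measure which also charges changes in the losses. Other works restrict the benchmark, for example to strategies feasible at every round (Sinha and Vaze, 2024) or on windows (Liakopoulos et al., 2019); see also Braverman et al. (2025). We keep the benchmark that is feasible on average.

**Lower bounds.** Stradi et al. (2025) and Zuo and Stradi (2026) prove regret bounds $\Omega(\sqrt T/\rho)$ for stochastic constraints, when the violation must be $o(\sqrt T)$ or zero. That obstacle disappears once $\widetilde O(\sqrt T)$ violation is allowed, while ours remains. Aggarwal (2026) proves lower bounds caused by noise in the constraint values. In his instances, an observation at any action carries the same information, so they do not separate the feedback models. Hiding a change in an arm that a low-regret learner rarely samples is a classical technique (Garivier and Moulines, 2011; Auer and Chiang, 2016). Here the hidden change decides the later feasibility of the arm.

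**Estimators and bonuses.** The bonus has the form used in Exp3.P (Auer et al., 2002). Negative regret terms are used to cancel the cost of rare sampling by Agarwal et al. (2017) and Foster et al. (2020). Bubeck and Slivkins (2012) maintain both empirical and importance-weighted means, which they compare to test for stochasticity.

## B Omitted Proofs of Section 3

**Proof of Proposition 3.1.** Let $\epsilon:=2d/T$. Arm $1$ has loss $1$ and constraint value $-\rho$. The other arms have loss $0$, and constraint value $\epsilon$ in the first half. In the second half their constraint value is $\epsilon$ in one instance and $-\epsilon$ in another.

The first instance has $C=0$, so

$$
V_0\ge\mathbb E\sum_{t\le T/2}\bar g_t^\top x_t=d-(\epsilon+\rho)\,\mathbb E\sum_{t\le T/2}x_t(1).
$$

The learner's first half has the same law in the second instance. There the optimal loss is $0$, and every optimal strategy has debt $d$. Its expected regret is therefore at least

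$$
\frac{d-V_0}{\epsilon+\rho}\ge\frac d{2(\epsilon+\rho)}\ge\frac18\min\{T,d/\rho\}.\qquad\blacksquare
$$

Proposition 3.2 is proved in Appendix D.4.

## C Omitted Proofs of Section 4

**Lemma C.1.** *Let $\mathsf A$ and $\mathsf B$ have the same deterministic losses, and one constraint whose entries are independent signs. Suppose that the constraint means differ only on arm $j$ in rounds $1,\dots,n$, where they equal $\mu$ and $\nu$, both in $[-1/2,1/2]$. Under bandit feedback on the constraint, if*

$$(\mu-\nu)^2\,\mathbb E_{\mathsf A}N_n(j)\le1/8,$$

*then every $[0,1]$-valued function $Z$ of the learner's observations and random bits satisfies $\mathbb E_{\mathsf B}Z\ge\mathbb E_{\mathsf A}Z-1/4$.*

*Proof.* Consider the KL divergence between signs with means $\mu$ and $\nu$ as a function of $\mu$. It vanishes at $\nu$ together with its derivative, and its second derivative is $1/(1-\mu^2)\le2$. Hence it is at most $(\mu-\nu)^2$. By the chain rule, the divergence between the laws of the two interactions is at most $(\mu-\nu)^2\mathbb E_{\mathsf A}N_n(j)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. ∎

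**Proof of Theorem 4.1.** Set $\epsilon:=c/T$ and $\theta:=\epsilon/(\epsilon+\rho)$. Since $R_0\ge K$, we have $H\le H^{\rm int}\le T$, so $\epsilon\le1/2$. Moreover,

$$\theta T\ge\tfrac12\min\{T,c/\rho\}. \tag{3}$$

Use the instances of Section 4.1, with $\zeta:=\theta/4$ in case (i) and $\zeta:=1/2$ in case (ii).

*Some arm is rarely sampled.* In $\mathsf O$ the optimal loss is $0$, so $\zeta\sum_{a\ne1}\mathbb E_{\mathsf O}N_{T/2}(a)\le R_0$. Instances $\mathsf O$ and $\mathsf A$ agree on the first half. Hence some risky arm $j$ has $\mathbb E_{\mathsf A}N_{T/2}(j)\le2R_0/(K\zeta)$, and

$$
(2\epsilon)^2\,\mathbb E_{\mathsf A}N_{T/2}(j)\le\frac{8\epsilon^2R_0}{K\zeta}.
$$

In case (i), the right side equals $32\epsilon(\epsilon+\rho)R_0/K\le32(512^{-2}+512^{-1})\le1/8$. In case (ii), it is at most $16/144\le1/8$. So Lemma C.1 applies to $\mathsf A$ and $\mathsf B_j$.

*The learner must be cautious.* Let

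$$Z:=\frac2T\sum_{t>T/2}\min\{1,x_t(1)/\theta\}.$$

In $\mathsf A$ we have $\bar g_t^\top x_t=\epsilon(1-x_t(1)/\theta)$, so $V_T\ge\frac c2(1-Z)$. Consistency gives $\mathbb E_{\mathsf A}Z\ge1-2V_0/c\ge3/4$. Therefore $\mathbb E_{\mathsf B_j}Z\ge1/2$.

*Caution is costly.* In $\mathsf B_j$, the learner's expected loss on the second half is

$$\mathbb E_{\mathsf B_j}\sum_{t>T/2}x_t(1)\ge\frac{\theta T}2\,\mathbb E_{\mathsf B_j}Z\ge\frac{\theta T}4.$$

The strategy $x^*=e_j$ has loss $0$ on that half, so (3) proves (ii). In case (i), the total loss of $x^*$ is $\zeta T/2=\theta T/8$. Thus $\mathbb E_{\mathsf B_j}R_T\ge\theta T/8$, and (3) proves (i). ∎

**Proof of Theorem 4.2.** Set

$$
n:=\Big\lfloor\frac T{9\kappa}\Big\rfloor,\qquad\epsilon:=\frac c{T-n},\qquad M:=\frac c{\epsilon+\rho},\qquad\zeta:=\frac M{4T}.
$$

Since $T/(18\kappa)\le n\le T/(9\kappa)$ and $c\le T/(600\kappa)^2$, we have

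$$
\epsilon\le\frac cn\le\frac{18\kappa c}T\le\frac12,\qquad\kappa\epsilon n\le\frac c8,\qquad \frac49\min\{T,c/\rho\}\le M\le T. \tag{4}
$$

Arm $1$ has loss $1$ and constraint mean $-\rho$. Arm $2$ has loss $0$, and the arms $j\ge3$ have loss $\zeta$. The constraint entries are independent signs, with the following remaining means.

- In $\mathsf O$, arm $2$ has mean $0$ and the arms $j\ge3$ have mean $\epsilon$.
- $\mathsf A$ equals $\mathsf O$, except that arm $2$ has mean $\epsilon$ after round $n$.
- $\mathsf B_j$ equals $\mathsf A$, except that arm $j\ge3$ has mean $-c/n$ up to round $n$.

All three have margin $\rho$. Their corruptions are $0$, at most $\epsilon n$, and at most $c+2\epsilon n\le5c/4$, respectively.

*The optimum of $\mathsf B_j$.* The totals $G(a):=\sum_t\bar g_t(a)$ are $G(1)=-\rho T$, $G(2)=c$ and $G(j)=0$, and they are positive for the other arms. Since $\zeta\le c/(c+\rho T)$, every arm satisfies $\ell(a)+(\zeta/c)G(a)\ge\zeta$. Every feasible strategy thus has loss at least $\zeta$ per round, so $e_j$ is optimal. Its prefix sums are nonpositive, so $D=0$.

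*Some arm is rarely sampled.* The optimal loss in $\mathsf O$ is $0$, and $\mathsf O$ agrees with $\mathsf A$ up to round $n$. So some $j\ge3$ has $\mathbb E_{\mathsf A}N_n(j)\le3R_0/(K\zeta)$. By (4) and $c\le H\le H^{\rm int}$,

$$
\Big(\epsilon+\frac cn\Big)^2\mathbb E_{\mathsf A}N_n(j)\le\Big(\frac{36\kappa c}T\Big)^2\frac{27R_0}K\max\Big\{1,\frac{\rho T}c\Big\}\le34992\,\kappa^2\frac cH\le\frac18 .
$$

*Conclusion.* Let $Z:=\min\{1,\sum_tx_t(1)/M\}$. In $\mathsf A$,

$$\sum_t\bar g_t^\top x_t\ge c-(\epsilon+\rho)\sum_tx_t(1),$$

so the positive part of the left side is at least $c(1-Z)$. Its expectation is at most $V_0+\kappa\epsilon n\le c/4$, which gives $\mathbb E_{\mathsf A}Z\ge3/4$. By Lemma C.1, $\mathbb E_{\mathsf B_j}Z\ge1/2$. Hence $\mathbb E_{\mathsf B_j}R_T\ge M/2-\zeta T=M/4$, and (4) concludes the proof. ∎

## D Omitted Proofs of Section 5

### D.1 Preliminary Results

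The parameters satisfy

$$
\iota\ge2+\ln(KT)\ge5,\qquad \iota/\gamma=\Lambda,\qquad K\gamma\le\tfrac12,\qquad K\iota\le\tfrac\Lambda2,\qquad\gamma\le\beta\le\tfrac1K\le\tfrac12 .
$$

For an interval $I$ and $u\in\Delta_K$, put

$$Q_I(u):=\sum_{t\in I}\sum_a\frac{u(a)}{x_t(a)}.$$

Also put $Q^*_t:=Q_{[t]}(x^*)$, $G_{t,i}:=\sum_{s\le t}\bar g_{s,i}$ and $C_i(a):=\sum_t|\bar g_{t,i}(a)-g_i^\circ(a)|$. Note that $\sum_aC_i(a)\le C$.

**Lemma D.1.** *With probability at least $1-\delta$, the following hold for all $a,i,t$, all intervals $I$, and $p\in\{1/2,1\}$:*

$$
\Big|\sum_{s\le t}\mathbb I_s(a)\big(g_{s,i}(a)-\bar g_{s,i}(a)\big)\Big|\le\sqrt{2\iota N_t(a)}, \tag{5}
$$

$$
|S_{t,i}(a)-G_{t,i}(a)|\le h_t(a), \tag{6}
$$

$$
\sum_{s\in I}\big(\widehat\ell_s(a)-\bar\ell_s(a)\big)\le\gamma Q_I(e_a)+\Lambda, \tag{7}
$$

$$
\sum_{s\le T}\frac{x_s(a)}{n_{s-1}(a)^p}\le2\sum_{s\le T}\frac{\mathbb I_s(a)}{n_{s-1}(a)^p}+2\iota . \tag{8}
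$$

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Below, $\mathbb E_s$ conditions on everything before the draws of round $s$.

For (5), let $M_t$ be the sum inside the absolute value. By Hoeffding's lemma, $\exp(\pm\lambda M_t-\lambda^2N_t(a)/2)$ is a supermartingale. Apply Ville's inequality with $\lambda=\sqrt{2\iota/k}$ for each $k\in[T]$, and then take $k=N_t(a)$. The case $N_t(a)=0$ is trivial.

For (6), let $X_s:=\pm\mathbb I_s(a)g_{s,i}(a)/x_s(a)$ and $0<\lambda\le\gamma$. Since $x_s(a)\ge\gamma$, we have $|\lambda X_s|\le1$. The bound $e^v\le1+v+v^2$ for $v\le1$ gives

$$\mathbb E_se^{\lambda X_s}\le\exp\big(\lambda\mathbb E_sX_s+\lambda^2/x_s(a)\big).$$

Ville's inequality with $\lambda=\gamma/k$, for each $k\in[T]$, yields $|S_{t,i}(a)-G_{t,i}(a)|\le\lambda Q_t(a)+\iota/\lambda$. The choice $k=\lceil\gamma\sqrt{Q_t(a)/\iota}\,\rceil\in[T]$ gives (6).

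For (7), apply the same argument to $\widehat\ell_s(a)$ with $\lambda=\gamma$, once for each starting round.

For (8), let $Y_s:=\mathbb I_s(a)/n_{s-1}(a)^p\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\mathbb E_sY_s/2-Y_s)$ is a supermartingale.

Ville's inequality was used at most $4mKT+KT+2K\le8mKT$ times, so a union bound concludes the proof. ∎

The rest of the analysis is deterministic on this event. It therefore does not matter that $x^*$, $a^\diamond$ and $g_i^\circ$ are chosen in hindsight.

**Lemma D.2.** *For all $t,i,a$:*

*(a) $\underline g_{t,i}(a^\diamond)\le-\rho$. In particular, the set in Step 3 is never empty.*

*(b) $t\,\underline g_{t,i}^\top x^*\le3V_0+\big[D+4\sqrt{\iota Q_t^*}-V_0\big]^+$.*

*(c) $g_i^\circ(a)-\underline g_{t,i}(a)\le2\xi_t(a)+C_i(a)/n_t(a)$.*

*(d) If $t\le3V_0$ or $C\le V_0/K$, then $x^*\in\mathcal X_t$.*

*Proof.* (a) If $a^\diamond$ has been played, use (5) and $\bar g_{s,i}(a^\diamond)\le-\rho$. Otherwise, the first entry of (2) is below $-1$.

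(b) By (6), $t\,\underline g_{t,i}\le G_{t,i}+2h_t$ entrywise. Jensen's inequality gives $t\,\underline g_{t,i}^\top x^*\le D+4\sqrt{\iota Q_t^*}+2\Lambda$. Now use $\Lambda\le V_0$.

(c) By (5), or trivially when $N_t(a)=0$,

$$
|\widehat g_{t,i}(a)-g_i^\circ(a)|\le\sqrt{2\iota/n_t(a)}+C_i(a)/n_t(a). \tag{9}
$$

This handles the first entry of (2). By (6), the second entry is at least $G_{t,i}(a)/t\ge g_i^\circ(a)-C_i(a)/t$, and $t\ge n_t(a)$.

(d) The first case follows from $\underline g_{t,i}\le1$. In the second case, (9) gives $\underline g_{t,i}\le g_i^\circ$, and feasibility of $x^*$ gives $g_i^{\circ\top}x^*\le C/T\le3V_0/t$. ∎

### D.2 Regret

**Lemma D.3.** *For every interval $I$ and every $u\in\bigcap_{t\in I}\mathcal X_t$,*

$$
\sum_{t\in I}\big(\ell_t(a_t)-\bar\ell_t^\top u\big)+\beta Q_I(u)\le4\Lambda+14R_0|I|/T .
$$

*Proof.* The point $y_{t+1}$ is the KL projection onto $\mathcal X_t$ of the distribution $q\propto w_te^{-\gamma\widetilde\ell_t}$. Such a projection onto a closed convex set satisfies $\mathrm{KL}(u\|y_{t+1})\le\mathrm{KL}(u\|q)$ for every $u$ in the set (Csiszár, 1975). Since $\gamma\widetilde\ell_t(a)\ge-2\beta\ge-1$, the bound $e^{-v}\le1-v+v^2$ applies and gives

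$$
\mathrm{KL}(u\|y_{t+1})\le\mathrm{KL}(u\|w_t)+\gamma\widetilde\ell_t^\top(u-w_t)+\gamma^2\sum_aw_t(a)\widetilde\ell_t(a)^2 .
$$

Step 1 ensures $\mathrm{KL}(u\|w_{t+1})\le\mathrm{KL}(u\|y_{t+1})+2/T$ and $\mathrm{KL}(u\|w_t)\le\ln(KT)$. Telescoping over $I$ yields

$$
\sum_{t\in I}\widetilde\ell_t^\top(w_t-u)\le\Lambda+\gamma\sum_{t\in I}\sum_aw_t(a)\widetilde\ell_t(a)^2 . \tag{10}
$$

Let $W:=\sum_{t\in I}\sum_a\widehat\ell_t(a)$. Entrywise, we have $w_t\le2x_t$, $\ \gamma\le x_t\le w_t+\gamma$, and $\widetilde\ell_t^{\,2}\le\widehat\ell_t^{\,2}+4\beta^2/x_t^2$. These facts, together with $\widehat\ell_t^\top x_t=\ell_t(a_t)\le1$, give

$$
\gamma\sum_{t\in I}\sum_aw_t(a)\widetilde\ell_t(a)^2\le2\gamma W+8\beta^2K|I|\le2\gamma W+4\beta K|I|,
$$

$$
\sum_{t\in I}\widetilde\ell_t^\top w_t\ge\sum_{t\in I}\ell_t(a_t)-\gamma W-4\beta K|I| .
$$

By (7) and $\gamma\le\beta$,

$$
\sum_{t\in I}\widetilde\ell_t^\top u\le\sum_{t\in I}\bar\ell_t^\top u+\Lambda-\beta Q_I(u),\qquad \gamma W\le\gamma K(2|I|+\Lambda)\le2\beta K|I|+\frac\Lambda2 .
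$$

Substituting in (10) bounds the left side of the lemma by $2\Lambda+3\gamma W+8\beta K|I|\le4\Lambda+14\beta K|I|$. Finally, $\beta K=R_0/T$. ∎

The next lemma retains the whole term $\beta Q_I(x^*)$, even when only a small fraction of $x^*$ fits in the decision sets.

**Lemma D.4.** *Let $\tau\le T$ and $E\ge0$. Suppose that $t\,\underline g_{t,i}^\top x^*\le3V_0+E$ for all $t\le\tau$ and all $i$. Then every interval $I\subseteq[\tau]$ satisfies*

$$
R_I+\beta Q_I(x^*)\le18LR_0+20LE/\rho .
$$

*Proof.* If $E=0$, apply Lemma D.3 to $x^*$. If $E>0=\rho$, there is nothing to prove. So assume $E,\rho>0$.

Split $I$ into at most $L$ pieces $J=I\cap[b,2b)$, where $b$ is a power of two. Since $\Lambda\le R_0$, it suffices to show that each piece satisfies

$$
R_J+\beta Q_J(x^*)\le4\Lambda+14R_0|J|/T+20E/\rho . \tag{11}
$$

If $b<\Lambda$, this follows from Lemmas D.2(d) and D.3.

If $b\ge\Lambda$, put $\alpha:=\rho b/(\rho b+E)$ and $u:=\alpha x^*+(1-\alpha)e_{a^\diamond}$. For $t\in J$, Lemma D.2(a) gives

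$$
\underline g_{t,i}^\top u\le\frac{3V_0}t+\frac{\alpha E}b-(1-\alpha)\rho=\frac{3V_0}t .
$$

So Lemma D.3 applies to $u$. As $u\ge\alpha x^*$ and $|J|\le b$, it yields

$$
\sum_{t\in J}\big(\ell_t(a_t)-\bar\ell_t^\top u\big)+\alpha\beta Q_J(x^*)\le4\Lambda+14R_0|J|/T\le18b . \tag{12}
$$

The sum in (12) is at least $-b$, so $\alpha\beta Q_J(x^*)\le19b$. Since $(1-\alpha)/\alpha=E/(\rho b)$, we obtain

$$
(1-\alpha)\beta Q_J(x^*)\le\frac{19E}\rho,\qquad \sum_{t\in J}\bar\ell_t^\top(u-x^*)\le(1-\alpha)b\le\frac E\rho .
$$

Adding these two bounds to the first inequality in (12) proves (11). ∎

**Proof of Theorem 5.1.** If $C\le V_0/K$, Lemmas D.2(d) and D.3 give $R_T^{\rm int}\le18R_0$.

*Interval regret.* Let $E:=[D+80L\iota H^{\rm int}-V_0]^+$. If $E/\rho>T$, the claim is trivial. Otherwise, we verify the hypothesis of Lemma D.4 by induction on $\tau$. It is vacuous for $\tau=0$.

Suppose that it holds up to $\tau-1$. The lemma and $R_{[\tau-1]}\ge-T$ give

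$$
\beta Q^*_\tau\le\beta Q^*_{\tau-1}+\beta/\gamma\le(T+18LR_0+20LT)+T\le40LT .
$$

Since $\sqrt{T/\beta}=H^{\rm int}$, it follows that

$$4\sqrt{\iota Q_\tau^*}\le4\sqrt{40L\iota}\,H^{\rm int}\le80L\iota H^{\rm int}.$$

Lemma D.2(b) then gives the hypothesis at round $\tau$. Lemma D.4 with $\tau=T$ proves the bound on $R_T^{\rm int}$.

*Regret.* If $H=H^{\rm int}$, use $R_T\le R_T^{\rm int}$. Otherwise, $\rho>0$ and $H=1/(\beta\rho)$. By Lemma D.2(b), Lemma D.4 applies with $\tau=T$ and $E:=[D+4\sqrt{\iota Q_T^*}-V_0]^+$. The AM–GM inequality gives

$$
4\sqrt{\iota Q_T^*}\le\frac{\beta\rho}{20L}Q_T^*+80L\iota H .
$$

Hence

$$
\frac{20LE}\rho\le\beta Q_T^*+20L\,\frac{[D+80L\iota H-V_0]^+}\rho .
$$

In Lemma D.4 with $I=[T]$, the term $\beta Q_T^*$ now cancels, which proves the bound on $R_T$. ∎

### D.3 Violation

**Proof of Theorem 5.2.** Fix $i$. Write $x_t=\chi y_t+(1-\chi)\mathbf 1/K$, where $\chi:=(1-K\gamma)(1-1/T)$. Then $(1-\chi)T\le\Lambda+1$, and

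$$
[\bar g_{t,i}^\top x_t]^+\le\|\bar g_{t,i}-g_i^\circ\|_1+(1-\chi)+\chi[g_i^{\circ\top}y_t]^+ .
$$

For $t=1$, the last term is at most $1$. For $t\ge2$, we have $y_t\in\mathcal X_{t-1}$ and $\chi y_t\le x_t$, so Lemma D.2(c) gives

$$
\chi[g_i^{\circ\top}y_t]^+\le\frac{3V_0}{t-1}+\sum_ax_t(a)\left(2\sqrt{\frac{2\iota}{n_{t-1}(a)}}+\frac{2V_0/K+C_i(a)}{n_{t-1}(a)}\right).
$$

Summing over the successive pulls of arm $a$ in (8), we get

$$
\sum_t\frac{x_t(a)}{n_{t-1}(a)}\le2(2+\ln T)+2\iota\le4\iota,\qquad\sum_t\frac{x_t(a)}{\sqrt{n_{t-1}(a)}}\le4\sqrt{N_T(a)}+3\iota .
$$

Since $\sum_a\sqrt{N_T(a)}\le\sqrt{KT}$, the square-root terms contribute at most

$$2\sqrt{2\iota}\,\big(4\sqrt{KT}+3K\iota\big)\le\big(8\sqrt2+3\sqrt{2\iota}\big)\Lambda\le5\iota\Lambda.$$

Altogether,

$$
V_T\le C+(\Lambda+2)+3\iota V_0+5\iota\Lambda+8\iota V_0+4\iota C\le17\iota V_0+5\iota C.\qquad\blacksquare
$$

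### D.4 Consequences

**Proof of Proposition 3.2.** Run Algorithm 1 with (2) replaced by

$$\underline g_{t,i}(a):=\frac1t\sum_{s\le t}g_{s,i}(a)-\sqrt{\frac{2\iota}t}.$$

Lemma D.1 holds, with the same proof, when $\mathbb I_s(a)$ and $N_t(a)$ in (5) are replaced by $1$ and $t$. On that event,

$$G_{t,i}(a)/t-2\sqrt{2\iota/t}\le\underline g_{t,i}(a)\le G_{t,i}(a)/t.$$

This gives parts (a) and (c) of Lemma D.2, and the first case of (d). It also gives $t\,\underline g_{t,i}^\top x^*\le D$. Lemma D.4 therefore applies with $E=[D-V_0]^+$, and the proof of Theorem 5.2 is unchanged. ∎

**Proof of Corollary 5.3.** Take $\delta=1/T$. Part (a) is Proposition 3.2 with $R_0=V_0=\Lambda$.

*Sufficiency.* Apply Theorems 5.1 and 5.2 with $R_0=\max\{\Lambda,T^r\}$.

- Under either condition in (b), $H=O(T^v)$. Take $V_0=\max\{\Lambda,80L\iota H\}$.
- In (c), if $r+2v\ge2$, then $H^{\rm int}=O(T^v)$. Take $V_0=\max\{\Lambda,80L\iota H^{\rm int}\}$.
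- In (c), if $3r\ge2+2s$, then $H^{\rm int}/\rho=O(T^r)$. Take $V_0=\Lambda$.

*Necessity.* Instances with $C=0$ have $D=0$. An algorithm with the stated guarantees is therefore $(R_0,V_0)$-consistent at margin $\rho$, for some $R_0=\widetilde\Theta(T^r)$ and $V_0=\widetilde\Theta(T^v)$.

If both conditions in (b) fail, then $H/V_0\to\infty$. For large even $T$, Theorem 4.1(i) gives regret $\widetilde\Omega(\min\{T,T^{1+2s-r}\})$. We have $r<1$ and $r<1+s-v\le s+1/2$. Both exponents thus exceed $r$, a contradiction.

If both conditions in (c) fail, then $H^{\rm int}/V_0\to\infty$. Theorem 4.1(ii) gives interval regret $\widetilde\Omega(\min\{T,T^{1+s-r/2}\})$. Since $r<1$ and $3r<2+2s$, both exponents again exceed $r$. ∎
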